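\documentclass[11pt,twoside]{article}

\usepackage{a4wide}
\usepackage[english]{babel}
\usepackage{amssymb, amsmath, amsthm}
\usepackage[T1]{fontenc}
\usepackage{parskip}

\newcommand{\DD}{{\rm d}}
\newcommand{\I}{{\rm i}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\prob}[1]{\mathbb{P}\left(#1\right)}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{A short proof of the convergence rate of\\ Laplace-transform based estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Den Boer and Mandjes estimate $\mathbb{P}(Y\le w)$ from $n$ independent copies of $X$, when a known mapping takes the Laplace transform of $X$ to that of $Y$. Their main theorem gives weak consistency and an expected absolute error of order $n^{-1/2}\log(n+1)$. We give a short, self-contained proof, consisting of a variance bound and one integral over a semicircle. It uses no inversion theorem, and it replaces the original smoothness assumptions by a Lipschitz condition at the single point $w$. The original proof tacitly takes the error to be at most one on an exceptional event, which is guaranteed if the estimate is projected onto $[0,1]$. We add two examples: the first shows that some such provision is necessary, and the second that the logarithm in the rate cannot be removed.
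\end{abstract}

\section{Introduction} \label{sec:intro}
Let $X$ and $Y$ be nonnegative random variables with unknown distributions, and let $\Psi$ be a known mapping that sends the Laplace transform of $X$ to that of $Y$. Only $X$ can be sampled, and the quantity of interest is $F^Y(w)=\mathbb{P}(Y\le w)$. Decompounding, and the estimation of the workload of a queue from its input, are problems of this type.

Den Boer and Mandjes \cite{dBM} apply $\Psi$ to the empirical transform of a sample of size $n$, and insert the result in the Bromwich integral, cut off at height $\sqrt n$. Their Theorem~1 states that, under three regularity conditions, this estimator is weakly consistent and has expected absolute error $O(n^{-1/2}\log(n+1))$.

The contribution of this paper is a simpler proof of that theorem. The error is the sum of a sampling error and a deterministic truncation error. For the first it is enough to take expectations under the integral sign; the logarithm is then the integral of $1/|s|$. For the second we observe that the truncated Bromwich integral is an average, over $u=w-Y$, of integrals of $e^{su}/s$. Closing the path by a semicircle produces the indicator of $\{Y\le w\}$ as a residue, and the semicircle itself contributes little unless $Y$ is near $w$. So we need no derivatives of $F^Y$, only a bound on the mass near $w$.

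One point in the statement needs care. The proof in \cite{dBM} uses, without listing it as a hypothesis, that the error is at most one on a certain event of small probability. Without any such provision the bound on the expected error is false (Section~\ref{subsec:proj}). We prove that bound for the original estimator under the same provision, and without it for the estimator projected onto $[0,1]$. Weak consistency needs neither the provision nor the projection.

\vspace{2mm}

{\it Literature.} A first group of papers deals with this estimator and its relatives. The only earlier proof of the theorem that we know of is the one in \cite{dBM}, from which we keep the splitting of the error and the treatment of the exceptional event. Jacobovic and Kobzantsev \cite{JK} quote the decompounding case, with the original smoothness assumptions, and apply it to possibly unstable queues. Ravner \cite{Ravner} studies a related Fourier estimator, whose truncation error he controls by assuming that the characteristic function decays polynomially.

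A second group concerns truncated inversion formulas. The contour argument used here is classical: inequality \eqref{eq:kernel} below is a form of the truncated Perron formula, obtained by the estimate in Jordan's lemma. Summing such an inequality against the coefficients of a Dirichlet series is standard in number theory; see Davenport \cite[Chapter~17]{Davenport} and Tenenbaum \cite[Chapter~II.2]{Tenenbaum}. For characteristic functions, Bobkov \cite{Bobkov} gives uniform bounds on the remainder in the inversion formula. Mynbaev {\it et al.}\ \cite{MMB} bound the bias of a deconvolution estimator by the local oscillation of the distribution function, and its variance by the integral of the modulus of a Fourier multiplier. We claim no novelty for these tools, only for their use in the present theorem. No result from the works cited is assumed in the proof.

\vspace{2mm}

{\it Organization.} Section~\ref{sec:method} recalls the estimator. Section~\ref{sec:rates} states and proves the theorem, and Section~\ref{sec:examples} gives the two examples. The one lemma that the proof needs is established in Section~\ref{sec:aux}. Section~\ref{sec:disc} compares the argument with the original one.

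\vspace{2mm}

{\it Notation.} We follow \cite{dBM}. Thus $\I$ is the imaginary unit, $\C_+=\{s\in\C \mid \Re(s)\ge0\}$, and $\tilde X(s)=\E[e^{-sX}]$ for $s\in\C_+$. An event $A$ has complement $A^{\mathfrak c}$ and indicator ${\bf 1}_A$.

\section{The Laplace-transform based estimator} \label{sec:method}
Let $\tilde{\mathcal X}$ be a set of Laplace transforms of nonnegative random variables, and let $\Psi$ assign a function $\C_+\to\C$ to each of its elements. Suppose that $\tilde X\in\tilde{\mathcal X}$ and $\Psi\tilde X=\tilde Y$. Given independent copies $X_1,\ldots,X_n$ of $X$, put
\[ \tilde X_n(s):=\frac1n\sum_{j=1}^n e^{-sX_j}, \]
and let $E_n$ be the event $\{\tilde X_n\in\tilde{\mathcal X}\}$, on which $\Psi\tilde X_n$ is defined.

Fix $w>0$ and $c>0$. For $m>0$ we write the truncated Bromwich integral as
\begin{equation} \label{eq:B}
\B_m g:=\frac1{2\pi\I}\int_{c-\I m}^{c+\I m}e^{sw}g(s)\,\frac{\DD s}{s}
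=\frac1{2\pi}\int_{-m}^m e^{(c+\I y)w}\,\frac{g(c+\I y)}{c+\I y}\,\DD y .
\end{equation}
The estimator of \cite{dBM} is
\[ F_n^Y(w):=\B_{\sqrt n}(\Psi\tilde X_n)\quad\text{on }E_n, \]
with an arbitrary value in $[0,1]$ on $E_n^{\mathfrak c}$. As in \cite{dBM}, it is understood that the integrand is jointly measurable in $y$ and the sample, and that the integral exists. Its value need not be a probability, so we also consider the nearest point of $[0,1]$,
\[ \hat F_n^Y(w):=\min\big\{1,\max\{0,\Re (F_n^Y(w))\}\big\}. \]

\section{Main result: the rate of convergence} \label{sec:rates}
The hypotheses of \cite{dBM} are as follows; all constants are independent of $n$.
\begin{itemize}
\item[(A1)] There are events $A_n\subset E_n$ with $\prob{A_n^{\mathfrak c}}\le\kappa_1n^{-1/2}$ for all $n\in\N$.
\item[(A2)] $F^Y$ has a continuous derivative on $[0,\infty)$ and a second derivative at $w$.
\item[(A3)] There are random variables $Z_n\ge0$ with $\sup_{p\in(1,2)}\E[Z_n^p]\le\kappa_3n^{-1/2}$ such that, for all $n\in\N$ and all $s=c+\I y$ with $|y|\le\sqrt n$,
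\[ |(\Psi\tilde X_n)(s)-(\Psi\tilde X)(s)|\le\kappa_2|\tilde X_n(s)-\tilde X(s)|+Z_n\quad\text{a.s.\ on }A_n. \]
\end{itemize}
Of (A2) we use only the following consequence.
\begin{itemize}
\item[(A2$'$)] There is a constant $L$ such that $\prob{|Y-w|\le h}\le Lh$ for all $h>0$.
\end{itemize}
Indeed, under (A2) let $M$ be the maximum of $(F^Y)'$ on $[0,2w]$. The probability in question is at most $2Mh$ if $h<w$, and at most $1\le h/w$ if $h\ge w$.

Finally, the provision mentioned in the introduction is
\begin{equation} \label{eq:tacit}
|F_n^Y(w)-F^Y(w)|\le1\quad\text{a.s.\ on }A_n^{\mathfrak c},\text{ for all }n\in\N .
\end{equation}
It enters \cite{dBM} in Step~2 of the proof of Theorem~1. It holds if $A_n=E_n$, and also if the estimator takes its values in $[0,1]$.

\vspace{\baselineskip}

\begin{theorem} \label{thm:main}
Fix $w>0$ and $c>0$. Suppose that (A1) and (A3) hold, together with (A2) or merely (A2\/$'$). Then $F_n^Y(w)\to F^Y(w)$ in probability, and for some constant $C$,
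\begin{equation} \label{eq:rate}
\E\big[|\hat F_n^Y(w)-F^Y(w)|\big]\le Cn^{-1/2}\log(n+1)\qquad(n\in\N).
\end{equation}
Under \eqref{eq:tacit}, the same bound holds for $F_n^Y(w)$ itself.
\end{theorem}

\begin{proof}
Put $m=\sqrt n$. On $A_n$ we have
\[ F_n^Y(w)-F^Y(w)=\B_m(\Psi\tilde X_n-\Psi\tilde X)+r_n,\qquad r_n:=\B_m\tilde Y-F^Y(w). \]
Steps 1 and 2 bound these two terms, and Step 3 accounts for $A_n^{\mathfrak c}$.

{\bf Step 1.} For $\Re(s)=c$, the variable $\tilde X_n(s)$ is an average of $n$ independent variables with mean $\tilde X(s)$ and modulus at most one. Its variance is thus at most $1/n$, whence $\E[|\tilde X_n(s)-\tilde X(s)|]\le1/m$. Letting $p\downarrow1$ in (A3) gives $\E[Z_n]\le\kappa_3/m$, by Fatou's lemma. Taking absolute values and expectations under the integral sign in \eqref{eq:B}, we obtain from (A3) that
\begin{align*}
\E\big[|\B_m(\Psi\tilde X_n-\Psi\tilde X)|\,{\bf 1}_{A_n}\big]
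&\le\frac{e^{cw}}{2\pi}\,\frac{\kappa_2+\kappa_3}{m}\int_{-m}^m\frac{\DD y}{\sqrt{c^2+y^2}}\\
&\le\frac{e^{cw}(\kappa_2+\kappa_3)}{\pi m}\,\log\Big(1+\frac{2m}{c}\Big).
\end{align*}

{\bf Step 2.} Each $r_n$ is a finite, deterministic number. Lemma~\ref{lem:trunc} in Section~\ref{sec:aux} gives $|r_n|\le e^{cw}(1+L\log m)/m$ for $n\ge4c^2$, that is, for all but finitely many $n$. Together with Step 1, this yields a constant $C_0$ such that
\begin{equation} \label{eq:onA}
\E\big[|F_n^Y(w)-F^Y(w)|\,{\bf 1}_{A_n}\big]\le C_0\,n^{-1/2}\log(n+1)\qquad(n\in\N).
\end{equation}

{\bf Step 3.} Convergence in probability follows from \eqref{eq:onA}, Markov's inequality and $\prob{A_n^{\mathfrak c}}\to0$. Under \eqref{eq:tacit}, the event $A_n^{\mathfrak c}$ adds at most $\kappa_1n^{-1/2}$ to the expected error, which proves the bound for $F_n^Y(w)$ with $C=C_0+\kappa_1/\log2$. Since $F^Y(w)\in[0,1]$, the error of $\hat F_n^Y(w)$ exceeds neither one nor the error of $F_n^Y(w)$. The same argument therefore gives \eqref{eq:rate} without assuming \eqref{eq:tacit}.
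\end{proof}

\begin{remark} \label{rem:raw}
By \eqref{eq:onA} and (A1), the unprojected estimator obeys a bound of the form \eqref{eq:rate} if and only if $\E[|F_n^Y(w)|\,{\bf 1}_{E_n\setminus A_n}]$ does. This is so, for instance, if the values of $\Psi$ are Laplace transforms of nonnegative random variables. In that case $|\Psi\tilde X_n|\le1$, so that $|F_n^Y(w)|\le\pi^{-1}e^{cw}\log(1+2\sqrt n/c)$ on $E_n$, and (A1) supplies the factor $n^{-1/2}$.
\end{remark}

\section{Examples} \label{sec:examples}
The two examples in this section mark the limits of Theorem~\ref{thm:main}; its proof does not depend on them. In both, $\tilde{\mathcal X}$ consists of the Bernoulli transforms $\phi_q(s)=1-q+qe^{-s}$ with $q\in[0,1]$, and $\tilde X=\phi_{1/2}$. Then $\tilde X_n=\phi_{q_n}$, where $q_n$ is the sample mean, and $E_n$ is the sure event. We take $Y$ exponential with mean one, so that (A2) holds. For a real function $a$ on $[0,1]$ with $a(1/2)=0$, define
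\[ (\Psi\phi_q)(s):=\tilde Y(s)+a(q)\,\frac{s\,e^{-sw}}{1+|s|}. \]
Then $\Psi\tilde X=\tilde Y$, and \eqref{eq:B} gives
\begin{equation} \label{eq:example}
F_n^Y(w)-F^Y(w)=r_n+a(q_n)\,b_n,\qquad
b_n:=\frac1{2\pi}\int_{-\sqrt n}^{\sqrt n}\frac{\DD y}{1+|c+\I y|}\sim\frac{\log n}{2\pi}.
\end{equation}
The truncation error $r_n$ is real by conjugate symmetry, and tends to zero by Lemma~\ref{lem:trunc}.

\subsection{The error on the exceptional event must be controlled} \label{subsec:proj}
Let $a(q)=2^{1/q}$ for $0<q<1/4$ and $a(q)=0$ otherwise, and put $A_n=\{q_n\ge1/4\}$. Chebyshev's inequality gives $\prob{A_n^{\mathfrak c}}\le4/n$, so (A1) holds. On $A_n$ we have $\Psi\tilde X_n=\Psi\tilde X$, so (A3) holds with $Z_n=0$.

For $n\ge5$, the event $\{q_n=1/n\}$ has probability $n2^{-n}$, and on it $a(q_n)=2^n$. By \eqref{eq:example},
\[ \E\big[|F_n^Y(w)-F^Y(w)|\big]\ge n\,b_n-|r_n|\to\infty . \]
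Hence (A1)--(A3) alone do not bound the expected error of the unprojected estimator. This concerns the general theorem only, and says nothing about the particular mappings used in the applications in \cite{dBM,JK}.

\subsection{The logarithm cannot be removed} \label{subsec:log}
Let $a(q)=q-1/2$, $A_n=E_n$ and $Z_n=|q_n-1/2|$. Then (A1) and \eqref{eq:tacit} are trivial. Assumption (A3) holds with $\kappa_2=0$, because $|se^{-sw}|\le1+|s|$ on $\C_+$ and $\E[Z_n^p]\le\E[Z_n]\le\frac12n^{-1/2}$ for $p>1$.

Let $\sigma_n=1$ if $r_n\ge0$ and $\sigma_n=-1$ otherwise. By symmetry and the central limit theorem, the probability of the event $\{\sigma_n(q_n-1/2)\ge n^{-1/2}\}$ has a positive limit. On this event, \eqref{eq:example} shows that the absolute error of $F_n^Y(w)$ is at least $b_nn^{-1/2}$. That of $\hat F_n^Y(w)$ is then at least
\[ \min\{b_nn^{-1/2},\,F^Y(w),\,1-F^Y(w)\}, \]
which equals $b_nn^{-1/2}$ for large $n$. Both estimators therefore have expected absolute error of exact order $n^{-1/2}\log n$.

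\section{Auxiliary lemma} \label{sec:aux}
It remains to prove the bound on the truncation error that was used in Step 2.

\vspace{\baselineskip}

\begin{lemma} \label{lem:trunc}
If $Y\ge0$ satisfies (A2\/$'$) and $m\ge\max\{1,2c\}$, then
\[ |\B_m\tilde Y-F^Y(w)|\le e^{cw}\,\frac{1+L\log m}{m}. \]
\end{lemma}

\begin{proof}
Let $u\in\R$. Close the segment from $c-\I m$ to $c+\I m$ by one half of the circle $|s-c|=m$: the left half if $u\ge0$, and the right half if $u<0$. The only pole of $e^{su}/s$ is at $0$, has residue one, and is enclosed exactly when $u\ge0$.

The chosen half is $s=c\pm\I me^{\I\theta}$, $0\le\theta\le\pi$. On it, $|s|\ge m-c\ge m/2$ and $|e^{su}|=e^{cu}e^{-m|u|\sin\theta}$. The residue theorem gives
\begin{equation} \label{eq:kernel}
\left|\frac1{2\pi\I}\int_{c-\I m}^{c+\I m}e^{su}\,\frac{\DD s}{s}-{\bf 1}_{\{u\ge0\}}\right|
\le\frac{2e^{cu}}{\pi}\int_0^{\pi/2}e^{-m|u|\sin\theta}\,\DD\theta
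\le\frac{e^{cu}}{m}\int_0^me^{-t|u|}\,\DD t,
\end{equation}
where the last step uses $\sin\theta\ge2\theta/\pi$ and the substitution $t=2m\theta/\pi$.

Now put $u=w-Y\le w$ and take expectations. All integrands are bounded, so Fubini's theorem applies, and
\[ |\B_m\tilde Y-F^Y(w)|\le\frac{e^{cw}}{m}\int_0^m\E\big[e^{-t|Y-w|}\big]\,\DD t . \]
For $t\le1$ we bound the integrand by one. For $t>1$ we use (A2$'$):
\[ \E\big[e^{-t|Y-w|}\big]=\int_0^\infty te^{-th}\,\prob{|Y-w|\le h}\DD h\le\frac Lt . \]
The integral over $[0,m]$ is thus at most $1+L\log m$.
\end{proof}

\section{Discussion and concluding remarks} \label{sec:disc}
Both halves of the original argument have been shortened. In \cite{dBM} the sampling error is treated by H\"older's inequality, a lemma on $p$-th moments, a Beta integral, the behavior of the Gamma function near its pole, and an exponent $p$ that depends on $n$. Step 1 above shows that one can work with $p=1$ from the start.

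The truncation error is treated in \cite{dBM} through Bromwich's inversion theorem and a Dirichlet integral. That integral is split into two ranges and estimated by a Taylor expansion, two integrations by parts and a separate bound on the tail of the sine integral. Here the single inequality \eqref{eq:kernel} proves the inversion formula and its error bound together.

The longer route does give more at that stage: under (A2) the truncation error is $O(1/m)$, against $O(m^{-1}\log m)$ in Lemma~\ref{lem:trunc}. The theorem cannot benefit from this gain, since the sampling error may already carry the logarithm (Section~\ref{subsec:log}). By giving it up we can dispense with derivatives, so that Theorem~\ref{thm:main} also covers distributions with atoms away from $w$, and bounded densities that jump at $w$.

\begin{thebibliography}{9}

\bibitem{Bobkov}
S.\,G. Bobkov. On the remainder term in the approximate Fourier inversion formula for distribution functions. {\it Journal of Mathematical Sciences}, 281, 2024.

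\bibitem{dBM}
A.\,V. den Boer and M. Mandjes. Convergence rates of Laplace-transform based estimators. {\it Bernoulli}, 23(4A):2533--2557, 2017. References in the text are to the preprint, arXiv:1409.7187.

\bibitem{Davenport}
H. Davenport. {\it Multiplicative Number Theory}, third edition. Springer, 2000.

\bibitem{JK}
R. Jacobovic and B. Kobzantsev. Nonparametric inference from possibly unstable M/G/1 workload observations. arXiv:2607.08472, 2026.

\bibitem{MMB}
K. Mynbaev, C. Martins-Filho and C. Brown. Estimation of distribution functions, their jumps and interval probabilities under measurement error. arXiv:2608.13152, 2026.

\bibitem{Ravner}
L. Ravner. Nonparametric estimation of the jump-size distribution for an M/G/1 storage system with Poisson sampling. arXiv:2307.10116, version of May 2025.

\bibitem{Tenenbaum}
G. Tenenbaum. {\it Introduction to Analytic and Probabilistic Number Theory}, third edition. American Mathematical Society, 2015.

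\end{thebibliography}

\end{document}
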